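\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\CI}{\mathcal I}
\newcommand{\hbeta}{\widehat\beta}
\newcommand{\hu}{\widehat u}
\newcommand{\hOmega}{\widehat\Omega}
\newcommand{\tC}{\widetilde C}

\title{The Unavoidable Part of the HC3 Over-Correction\\ in Saturated Fixed-Effect Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When fixed effects give each observation leverage $\rho$, the HC3 estimator inflates the variance by $1/(1-\rho)$ under homoskedasticity. We determine how much of this inflation is required of any confidence interval that stays valid under heteroskedasticity and unrestricted fixed effects, in the worst case over designs with leverage at most $\rho$. The answer depends on the number of fixed-effect factors. With one factor, no inflation is needed. With two, the least inflation is the \emph{integer part} $\lfloor 1/(1-\rho)\rfloor$, so it jumps at $\rho=1/2,2/3,3/4,\dots$ and is constant in between. An explicit estimator built from pairs of cycles in the observation graph attains it. With three or more factors, the least inflation is $1$ for $\rho<1/2$ and the full $1/(1-\rho)$ for $\rho\ge1/2$, where HC3 is therefore worst-case optimal. We also obtain the sharp constants under any given bound on the ratio of the error variances.
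\end{abstract}

\section{Introduction}\label{sec-intro}

Regressions with worker and firm effects, or with exporter, importer and product effects, can spend a large share of their observations on nuisance parameters. The choice of standard error then matters to first order. \citet{H26a} computes the limits of the usual robust variance estimators when all leverages approach $\rho$. Under homoskedasticity, HC2 is correct and HC3 is too large by the factor $1/(1-\rho)$, which that paper calls an over-correction. Under heteroskedasticity, HC2 converges to $(1-\rho)\omega^2+\rho\mu$, where $\omega^2$ is the target and the cross-leverage variance $\mu$ averages the error variances of neighbouring observations. So HC2 can be too small.

We ask how much of the factor $1/(1-\rho)$ can be removed without losing validity. Validity here means asymptotically correct coverage, given the design, uniformly over the fixed effects and over bounded heteroskedasticity. Inflation is the squared length of the interval under homoskedasticity, relative to the interval that uses the true variance. We find the least inflation that can be guaranteed over designs with leverage at most $\rho$. For one-way designs it is $1$, as existing results suggest. Beyond that case there are three results.

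First, for two-way designs the least inflation is
\[
\Big\lfloor \frac1{1-\rho}\Big\rfloor .
\]
The integer part has a combinatorial source. In the graph whose edges are the observations, the HC3 factor of an observation equals the expected number of edges shared by two independent random cycles through it. That number is an integer, so with positive probability it does not exceed the integer part of its mean. Our estimator keeps only such pairs of cycles. A family of ring-shaped designs shows that no valid confidence set has smaller worst-case inflation.

Second, a third factor removes the steps. For $\rho\ge1/2$ the least inflation is exactly $1/(1-\rho)$, even with a binary treatment and even when intervals are compared by expected length. In the worst case, HC3 does not over-correct these designs at all.

Third, the two-way improvement cannot come from a sum of squares. Among estimators that are even convex functions of the residuals, HC3 is worst-case optimal for two-way designs at every $\rho$. This class includes all nonnegative reweightings of squared residuals and the usual one-way clustered estimators.

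\paragraph{Related literature.} HC3 goes back to \citet{MW}. \citet{CJN} show that it is conservative with many covariates, and \citet{Hansen} shows that the jackknife is never biased downward. Consistent variance estimation is possible in one-way panels \citep{Arellano,SW}. It is also possible for arbitrary controls when leverage stays bounded below one half, as \citet{CJN} prove building on \citet{HRK}; see \citet{Verdier} for sparse two-way designs. These papers account for the cases of our main theorem in which the answer is $1$, and for the upper bound $1/(1-\rho)$. The contribution here is the two-way upper bound and the matching lower bounds at and above one half.

The leave-out estimators of \citet{KSS} and \citet{Jochmans} allow high leverage, but their consistency requires a bound on the size of the regression function (Remark~\ref{rem-large}). \citet{Chen} characterizes the covariance functionals that residual second moments identify in a given design. The closest antecedent of our estimator is in \citet{KSS}, who estimate an error variance by multiplying prediction errors from two edge-disjoint paths. We let the paths overlap and draw them from a distribution that controls both the overlap and the sampling variance. \citet{H26b} uses the cycle space for sign-flip tests under symmetric errors.

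We borrow three tools from other fields. The representation of a flow by a random path is classical \citep{LP}. Localization of electrical flows is due to \citet{SRS} and, in sharp form, to \citet{GNS}. The idea of encoding a linear system in a three-way table comes from \citet{DO}.

Section~\ref{sec-setup} defines the problem. Section~\ref{sec-main} states and proves the results, Section~\ref{sec-num} evaluates them numerically, and Section~\ref{sec-disc} discusses their scope. Appendix~\ref{app-loc} proves the localization bound.

\section{Setup and Asymptotic Framework}\label{sec-setup}

\subsection{Model and design classes}

The model is
\[
Y=X\beta+D\theta+u,
\]
with a treatment $X\in\R^n$ and a matrix of controls $D$. Both are nonrandom, and $(\beta,\theta)$ is unrestricted. The design is \emph{$q$-way} if $D$ consists of the dummies for the levels of $q$ categorical variables, called factors. A factor may be constant, so these classes increase with $q$. We write $q=\infty$ for arbitrary real $D$.

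Let $P$ be the orthogonal projection onto the column space of $D$. Then $M=I-P$ projects onto $\V=\ker D'$. In a $q$-way design, $\V$ consists of the vectors that sum to zero within every level of every factor. Put
\[
h_i=P_{ii},\qquad x=MX,\qquad \tau^2=x'x>0,\qquad \lambda_n=\max_i x_i^2/\tau^2,\qquad A=M-xx'/\tau^2 .
\]
The least-squares estimator satisfies $\hbeta-\beta=x'u/\tau^2$, and the residual vector is $\hu=AY=Au$. With $\sigma_i^2=\E u_i^2$, the variance of the score $x'u$ under independent errors is $\Omega=\sum_ix_i^2\sigma_i^2$.

For a matrix $B$, we write $\|B\|$ for the spectral norm, $\|B\|_F$ for the Frobenius norm and $|B|$ for the entrywise absolute value. Limits are taken along sequences of designs whose sample sizes tend to infinity.

\begin{assumption}\label{ass}
For a given $\rho\in[0,1)$:
\begin{enumerate}[label=(\roman*)]
\item $\limsup_n\max_i h_i\le\rho$;
\item $\lambda_n\log^2n\to0$.
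\end{enumerate}
\end{assumption}

Apart from the logarithm, this is the fixed-design form of the bounded-leverage condition in \citet{H26a}. Under that paper's additional hypothesis of uniform leverage, $\rho$ can be taken to be the limit of $\operatorname{rank}(D)/n$.

\subsection{Validity and inflation}

For $\gamma\in[0,1]$ and $K\ge1$, let $\mathcal U(\gamma,K)$ contain the laws under which the $u_i$ are independent and
\[
\E u_i=0,\qquad \E u_i^4\le K,\qquad \sigma_i^2\ge1/K,\qquad \min_i\sigma_i^2\ge\gamma\max_i\sigma_i^2 .
\]
The leading case is $\gamma=0$, in which no bound on the variance ratio is known.

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. A confidence set $\CI_n(Y)\subseteq\R$ may depend on the design in any way. We require only that $\{(y,b):b\in\CI_n(y)\}$ be measurable, and we write $|\CI_n|$ for Lebesgue measure. The sequence is \emph{$\gamma$-valid} if, for every $K$,
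\[
\liminf_n\ \inf_{\beta,\theta}\ \inf_{\mathcal U(\gamma,K)}\Pp(\beta\in\CI_n)\ge1-\alpha .
\]
It has \emph{inflation at most $\kappa$} if, for all $\sigma,\varepsilon>0$,
\[
\sup_{\beta,\theta}\Pp\big(|\CI_n|>2z\sigma\sqrt{\kappa+\varepsilon}\,/\tau\big)\to0
\qquad\text{when }u\sim N(0,\sigma^2I).
\]
For a Wald interval $\hbeta\pm z\hOmega^{1/2}/\tau^2$, this says that $\hOmega/\Omega\le\kappa+o_p(1)$ under homoskedasticity.

The \emph{least inflation} $\kappa_q(\rho,\gamma)$ is the infimum of the numbers $\kappa$ with the following property: every sequence of $q$-way designs satisfying Assumption~\ref{ass} admits $\gamma$-valid confidence sets with inflation at most $\kappa$.

\section{Least Inflation Under Bounded Leverage}\label{sec-main}

\subsection{One, two and three factors}

For $t\ge1$ define
\[
f_\gamma(t)=\frac{t}{1+\gamma(t-1)} .
\]
This function is continuous and nondecreasing, with $f_0(t)=t$ and $f_\gamma(1)=1$.

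\begin{theorem}[Least inflation]\label{thm-main}
For all $\rho\in[0,1)$ and $\gamma\in[0,1]$, we have $\kappa_q(\rho,\gamma)=f_\gamma(t_q)$, where
\[
t_1=1,\qquad
t_2=\Big\lfloor\frac1{1-\rho}\Big\rfloor,\qquad
t_q=\begin{cases}1,&\rho<1/2,\\[2pt] \dfrac1{1-\rho},&\rho\ge1/2,\end{cases}
\quad\text{for }3\le q\le\infty .
\]
\end{theorem}

The proof is completed in Section~\ref{sec-proof}. We begin with two lemmas that reduce the upper and lower bounds to matrix problems. Call a sequence of symmetric matrices $B$ \emph{admissible} if
\begin{equation}\label{eq-adm}
B=MBM,\qquad B_{ii}\ge x_i^2\ \text{ for all }i,\qquad \|B\|_F=o(\tau^2).
\end{equation}

\begin{lemma}[Upper bounds from admissible matrices]\label{lem-upper}
Suppose that $\lambda_n\to0$, that $B$ is admissible, and that $T_n=\tr(B)/\tau^2$ satisfies $\limsup T_n\le t<\infty$. Then the Wald interval based on
\[
\hOmega=\frac{\max\{\hu'B\hu,0\}}{1+\gamma(T_n-1)}
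\]
is $\gamma$-valid and has inflation at most $f_\gamma(t)$.
\end{lemma}

\begin{proof}
Take any sequence of laws in $\mathcal U(\gamma,K)$, so that $\sigma_i^2\le\sqrt K$. By independence,
\[
\Var(u'Bu)=\sum_iB_{ii}^2\Var(u_i^2)+2\sum_{i\ne j}B_{ij}^2\sigma_i^2\sigma_j^2\le2K\|B\|_F^2 .
\]
Put $\bar x=x/\tau$. Since $B=MBM$,
\[
\hu'B\hu-u'Bu=-2(\bar x'u)(\bar x'Bu)+(\bar x'u)^2\,\bar x'B\bar x,
\]
and the right side has expected absolute value at most $3\sqrt K\|B\|$. Hence
\begin{equation}\label{eq-conc}
\hu'B\hu=\sum_iB_{ii}\sigma_i^2+o_p(\tau^2).
\end{equation}
The diagonal condition and the bound $\Omega\le\tau^2\max_i\sigma_i^2$ give
\[
\sum_iB_{ii}\sigma_i^2\ge\Omega+(T_n-1)\tau^2\min_i\sigma_i^2\ge\Omega\,\{1+\gamma(T_n-1)\}.
\]
As $\Omega\ge\tau^2/K$, it follows that $\hOmega/\Omega\ge1-o_p(1)$. Also $\sum_ix_i^4\E u_i^4/\Omega^2\le K^3\lambda_n\to0$, so $x'u/\sqrt\Omega\Rightarrow N(0,1)$ by Lyapunov's theorem. Neither $x'u$ nor $\hu$ depends on $(\beta,\theta)$, and the sequence of laws was arbitrary. This proves validity. Under homoskedasticity, \eqref{eq-conc} gives $\hOmega/\Omega=f_\gamma(T_n)+o_p(1)$.
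\end{proof}

For the lower bounds we perturb the variances so that $\Omega$ rises while the residuals become no more variable. A \emph{hidden pattern of size $r\ge0$} is a sequence of diagonal matrices $W$, with entries in $[-1,r]$, such that
\begin{equation}\label{eq-hidden}
MWx=r_nx\ \text{ with }r_n\to r,\qquad AWA\ \text{ is negative semidefinite}.
\end{equation}

\begin{lemma}[Lower bounds from hidden patterns]\label{lem-lower}
Suppose that the designs have a hidden pattern of size $r$, and let $\CI_n$ be $\gamma$-valid.
\begin{enumerate}[label=(\alph*)]
\item If $\operatorname{rank}(AWA)\le1$ and $\CI_n$ has inflation at most $\kappa$, then $\kappa\ge f_\gamma(1+r)$.
\item The rank condition in (a) can be dropped if $\CI_n$ is a Wald interval whose $\hOmega$ is a nonnegative, even, convex function of $\hu$.
\item If $AWA=0$, then under $u\sim N(0,I)$,
\[
\liminf_n\ \sup_{\beta,\theta}\ \tau\E|\CI_n|\ge2z\sqrt{f_\gamma(1+r)} .
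\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use a diffuse prior, as in the classical Hunt--Stein argument. Put $c_\gamma=(1-\gamma)/(1+\gamma r)$, so that $1+c_\gamma r=f_\gamma(1+r)$. It suffices to prove each claim with $1+cr$ in place of $f_\gamma(1+r)$, for every $c\in[0,c_\gamma]$ with $c<1$.

Let $\Sigma=I+cW$ and $u\sim N(0,\Sigma)$. The variances lie in $[1-c,1+cr]$, and $(1-c)/(1+cr)\ge\gamma$. So this law belongs to $\mathcal U(\gamma,K)$ for a fixed $K$. By \eqref{eq-hidden}, $M\Sigma x=(1+cr_n)x$, and hence $A\Sigma x=0$. Thus $x'u\sim N(0,(1+cr_n)\tau^2)$ is independent of $Au$.

\textbf{Coverage.} Draw the mean vector $\eta=X\beta+D\theta$ from $N(0,n^2(I-A))$, independently of $u$. This determines $\beta=x'\eta/\tau^2$. Put $Y=\eta+u$ and $Y^*=\eta+Au$. Given $u$, their laws differ by the shift $(I-A)u$ and are within $\|u\|/n$ in total variation. So the laws of $(Y,u)$ and $(Y^*,u)$ are within $O(n^{-1/2})$.

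The coverage event is $\{x'(Y-u)/\tau^2\in\CI_n(Y)\}$, and $x'u$ is independent of $Y^*$. Among sets of a given measure, a centered interval has the largest normal probability. With $\Psi(s)=2\Phi(s)-1$, validity therefore implies
\begin{equation}\label{eq-cover}
1-\alpha\le\E\Psi\Big(\frac{\tau|\CI_n(Y^*)|}{2\sqrt{1+cr_n}}\Big)+o(1).
\end{equation}

\textbf{Comparison with homoskedasticity.} Let $u^\circ\sim N(0,I)$ be independent of $\eta$, and put $Y^\circ=\eta+Au^\circ$. As above, its law is within $o(1)$ of that of $\eta+u^\circ$, which is a mixture of homoskedastic models. If the inflation is at most $\kappa$, the set
\[
E_n=\{y:|\CI_n(y)|>2z\sqrt{\kappa+\varepsilon}/\tau\}
\]
therefore satisfies $\Pp(Y^\circ\in E_n)\to0$. The covariance matrices of $Au^\circ$ and $Au$ are $A$ and $A+cAWA$.

In case (a), these differ in at most one direction, in which the variance changes from $1$ to a number in $[1-c,1]$. The density of $Y^*$ with respect to $Y^\circ$ is then at most $(1-c)^{-1/2}$, so $\Pp(Y^*\in E_n)\to0$.

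In case (b), $Au^\circ$ has the law of $Au$ plus an independent Gaussian vector. Shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{Anderson}. Applying this to a sublevel set of $\hOmega$ gives $\Pp(Y^*\in E_n)\le\Pp(Y^\circ\in E_n)\to0$.

In both cases \eqref{eq-cover} yields $\Psi(z)=1-\alpha\le\Psi\big(z\sqrt{(\kappa+\varepsilon)/(1+cr)}\big)$. Hence $\kappa\ge1+cr$.

In case (c), $Y^*$ and $Y^\circ$ have the same law. Since $\Psi$ is bounded, we may replace $Y^*$ by $\eta+u^\circ$ in \eqref{eq-cover}. The claim follows from Jensen's inequality, because $\Psi$ is concave and strictly increasing on $[0,\infty)$.
\end{proof}

\subsection{Two-way designs: an estimator built from pairs of cycles}\label{sec-two}

When $h_i<1$, let $e_i$ be the $i$th unit vector and define
\[
R_i=\frac1{1-h_i},\qquad g^{(i)}=R_iMe_i .
\]
Then $g^{(i)}\in\V$, $g^{(i)}_i=1$ and $\|g^{(i)}\|^2=R_i$. The HC3 estimator $\sum_ix_i^2R_i^2\hu_i^2$ is the quadratic form in $\hu$ with matrix
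\begin{equation}\label{eq-hc3}
B_{\mathrm{HC3}}=\sum_ix_i^2\,g^{(i)}g^{(i)\prime}=M\diag(x_i^2R_i^2)M .
\end{equation}
Using the full leverage $h_i+x_i^2/\tau^2$, as \citet{H26a} does, changes it by a factor $1+o(1)$ under Assumption~\ref{ass}.

A two-way design is a bipartite multigraph. The levels are its vertices, and each observation is an edge directed from its first-factor level to its second-factor level. The space $\V$ is the space of circulations, meaning edge vectors with zero net flow at every vertex. A \emph{signed cycle} is the element of $\V\cap\{0,\pm1\}^n$ obtained by traversing a cycle and recording $+1$ on forward edges and $-1$ on backward edges. Two parallel edges count as a cycle.

\begin{lemma}[The HC3 factor as an expected overlap]\label{lem-cycle}
In a two-way design, suppose $h_i<1$. There is a random signed cycle $C$, taking at most $n$ values, such that $C_i=1$, $\E C=g^{(i)}$, and each nonzero $C_j$ has the sign of $g^{(i)}_j$. In particular $\E|C_j|=|g^{(i)}_j|$. If $\tC$ is an independent copy, then $N=C'\tC$ is the number of edges the two cycles share, and
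\[
N\in\{1,2,\dots\},\qquad \E N=R_i .
\]
\end{lemma}

\begin{proof}
Write $g=g^{(i)}$ and temporarily reverse the edges on which $g$ is negative. A nonzero nonnegative circulation has a directed cycle in its support. Subtract the largest multiple of that cycle that keeps the circulation nonnegative, and repeat. Each step shrinks the support. In the original orientation this gives $g=\sum_k\pi_kc^{(k)}$ with at most $n$ terms, where $\pi_k>0$ and each $c^{(k)}$ is a signed cycle whose nonzero entries have the signs of $g$.

The sign agreement gives $g'c^{(k)}>0$. Since $c^{(k)}\in\V$, we also have $g'c^{(k)}=R_ic^{(k)}_i$. Hence $c^{(k)}_i=1$ for every $k$, and $\sum_k\pi_k=g_i=1$. Let $C=c^{(k)}$ with probability $\pi_k$. The two copies have the same sign on every shared edge, so $N$ counts these edges. Finally $\E N=\|g\|^2=R_i$.
\end{proof}

The lemma gives $g^{(i)}g^{(i)\prime}=\E[C\tC']$, so HC3 averages over all pairs of cycles. We discard the pairs that overlap too much. For $\delta\in(0,1]$, define
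\begin{equation}\label{eq-cyc}
m_i=\lfloor R_i+\delta\rfloor,\qquad
B^{(i)}=\E\big[C\tC'\,\big|\,N\le m_i\big],\qquad
B_{\mathrm{cyc}}=\sum_ix_i^2B^{(i)} .
\end{equation}
Thus the squared leave-one-out residual $(R_i\hu_i)^2$ is replaced by an average of products $(C'\hu)(\tC'\hu)$. Each average has at most $n^2$ terms, so the estimator can be computed in polynomial time. Put $\ell_n=1+2\log(n+1)$.

\begin{theorem}[The cycle-pair estimator]\label{thm-cyc}
In every two-way design with $\max_ih_i<1$, the matrix $B=B_{\mathrm{cyc}}$ is well defined and symmetric. It satisfies $B=MBM$, $B_{ii}\ge x_i^2$ for all $i$, and
\begin{equation}\label{eq-cycbounds}
\tr B\le\sum_ix_i^2\Big\lfloor\frac1{1-h_i}+\delta\Big\rfloor,
\qquad
\|B\|_F\le\frac{2\ell_n}{\delta}\Big(\sum_ix_i^4R_i^5\Big)^{1/2}.
\end{equation}
Under Assumption~\ref{ass}, the choice $\delta=\delta_n=\min\{1,(\ell_n^2\lambda_n)^{1/4}\}$ makes $B$ admissible, with $\tr(B)/\tau^2\le\lfloor1/(1-\rho)\rfloor$ for all large $n$.
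\end{theorem}

The bound on $\|B\|_F$ uses the following result of \citet{GNS}, which is proved in Appendix~\ref{app-loc} for completeness.

\begin{lemma}[Localization]\label{lem-loc}
In every two-way design, $\big\||M|\big\|\le\ell_n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-cyc}]
\textbf{The conditioning event.} Since $N$ is an integer, $N>m_i$ means $N-1\ge m_i$. Markov's inequality for the nonnegative variable $N-1$ gives
\[
p_i:=\Pp(N\le m_i)\ge1-\frac{R_i-1}{m_i}=\frac{m_i+1-R_i}{m_i}\ge\frac{\delta}{2R_i},
\]
because $m_i+1>R_i+\delta$ and $m_i\le2R_i$. So $B^{(i)}$ is well defined.

\textbf{Diagonal and trace.} Exchanging $C$ and $\tC$ shows that $B^{(i)}$ is symmetric. Both cycles lie in $\V$, so $B^{(i)}=MB^{(i)}M$. We have $C_j\tC_j\ge0$ for all $j$ and $C_i\tC_i=1$. Hence $B^{(i)}$ has a nonnegative diagonal with $B^{(i)}_{ii}=1$, and $B_{ii}\ge x_i^2$. Also $\tr B^{(i)}=\E[N\mid N\le m_i]\le m_i$.

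\textbf{Frobenius norm.} Independence of the two cycles gives
\[
|B^{(i)}_{jk}|\le\frac{\E|C_j|\,\E|\tC_k|}{p_i}\le\frac{2R_i^3}{\delta}\,|M_{ji}|\,|M_{ik}| .
\]
With $\Delta=\diag(x_i^2R_i^3)$, it follows that $|B|\le(2/\delta)|M|\Delta|M|$ entrywise. Row $i$ of $|M|$ has squared norm $1/R_i$. Lemma~\ref{lem-loc} now yields
\[
\|B\|_F\le\frac2\delta\,\big\||M|\big\|\,\big\|\Delta|M|\big\|_F
\le\frac{2\ell_n}{\delta}\Big(\sum_ix_i^4R_i^5\Big)^{1/2}.
\]

\textbf{Limits.} Under Assumption~\ref{ass}, $\delta_n\to0$ and $\limsup\max_iR_i\le1/(1-\rho)$. Since $\sum_ix_i^4\le\lambda_n\tau^4$, we get $\|B\|_F/\tau^2=O(\ell_n\lambda_n^{1/2}/\delta_n)=O(\delta_n)$. Let $m=\lfloor1/(1-\rho)\rfloor$. Because $1/(1-\rho)<m+1$, eventually $R_i+\delta_n<m+1$ for all $i$, and then $m_i\le m$.
\end{proof}

\begin{remark}[Bias under heteroskedasticity]\label{rem-bias}
For arbitrary variances, Theorem~\ref{thm-cyc} gives
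\[
0\le\E[u'B_{\mathrm{cyc}}u]-\Omega\le\max_j\sigma_j^2\sum_ix_i^2(m_i-1).
\]
An observation with $R_i+\delta<2$ contributes no bias, whatever the leverages of its neighbours. Suppose that, for some $\varepsilon>0$, the observations with $h_i>1/2-\varepsilon$ carry a vanishing share of $\tau^2$. Then, under Assumption~\ref{ass} and with $\delta=\delta_n$, \eqref{eq-conc} shows that $\hu'B_{\mathrm{cyc}}\hu/\Omega\to_p1$ under all bounded heteroskedasticity.
\end{remark}

\subsection{Two-way designs: the integer part is necessary}

\begin{theorem}[Two-way lower bounds]\label{thm-ring}
\hfill
\begin{enumerate}[label=(\alph*)]
\item For each integer $m\ge2$ there are two-way designs, satisfying Assumption~\ref{ass} with $\rho=1-1/m$, in which any $\gamma$-valid confidence sets with inflation at most $\kappa$ have $\kappa\ge f_\gamma(m)$.
\item Restrict the definition of least inflation to Wald intervals whose $\hOmega$ is a nonnegative, even, convex function of $\hu$. Then its value for two-way designs is $f_\gamma(1/(1-\rho))$, for every $\rho\in(0,1)$.
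\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Ring designs.} Let $J\to\infty$ through even integers, let $p$ be odd, and let $k_1,\dots,k_p$ be positive integers. Arrange $J$ vertices in a ring and join each to the next in two ways. The first is a single \emph{direct} edge. The second is a path of $p$ links through $p-1$ new vertices, whose $l$th link consists of $k_l$ parallel edges. The graph is bipartite because $J$ is even and $p$ is odd, so it is a two-way design.

Change the signs of coordinates so that all edges point along the ring. This affects neither leverages nor diagonal matrices. A circulation $v$ is then described by its values $a_1,\dots,a_J$ on the direct edges, the total flow $F$ around the ring, and a vector $\zeta$ of deviations that sum to zero within each link. Each link of the $j$th path carries total flow $F-a_j$. With $s=\sum_l1/k_l$,
\[
\|v\|^2=\sum_ja_j^2+s\sum_j(F-a_j)^2+\|\zeta\|^2 .
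\]
Let $X$ be the circulation equal to $1$ on direct edges and $0$ elsewhere. Then $x=X$ and $\lambda_n=1/J$. The range of $A$ consists of the circulations with $\sum_ja_j=0$. In both applications below $n=O(J^2)$, so Assumption~\ref{ass}(ii) holds.

To bound leverage, use the inequality
\begin{equation}\label{eq-test}
1-h_i\ge v_i^2/\|v\|^2\qquad(0\ne v\in\V).
\end{equation}
Taking $F=0$, $a=e_j$ and $\zeta=0$ gives $h_i\le s/(1+s)$ for direct edges and for links with one edge. Taking a deviation within a link gives $h_i\le1/k_l$ for a link with $k_l\ge2$ edges.

\textbf{Part (a).} Put $r=m-1$. Give each path $r$ links with one edge. If $r$ is even, add one link with $J$ edges, so that $p$ is odd. Then $s\to r$ and $\limsup\max_ih_i\le1-1/m$. Let $W$ equal $r$ on direct edges, $-1$ on one-edge links and $0$ elsewhere. Then $Wx=rx$, and for $v\in\V$,
\[
v'Wv=r\sum_j\{a_j^2-(F-a_j)^2\}=rF\Big(2\sum_ja_j-JF\Big).
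\]
On the range of $A$ this equals $-rJF^2$, a negative semidefinite form of rank one. Lemma~\ref{lem-lower}(a) gives the claim.

\textbf{Part (b).} Take $k_l=k$ for all $l$, where $k\ge1/\rho$, and put $r=s=p/k$. We can choose $k$ and odd $p$ so that $r\le\rho/(1-\rho)$, with $r$ arbitrarily close to this bound. All leverages are then at most $\rho$. Let $W$ equal $r$ on direct edges and $-1$ on all others. Again $Wx=rx$, and on the range of $A$ we have $v'Wv=-rJF^2-\|\zeta\|^2\le0$. Lemma~\ref{lem-lower}(b) gives the lower bound.

For the upper bound, the matrix \eqref{eq-hc3} is positive semidefinite and its diagonal entries are at least $x_i^2$. In any design,
\begin{equation}\label{eq-hc3bounds}
\tr B_{\mathrm{HC3}}\le\tau^2\max_iR_i,\qquad
\|B_{\mathrm{HC3}}\|_F\le\lambda_n^{1/2}\tau^2\max_iR_i^2 .
\end{equation}
So Lemma~\ref{lem-upper} applies with $t=1/(1-\rho)$.
\end{proof}

\begin{remark}[The first step]\label{rem-half}
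For $m=2$ the design is a ring of workers and firms in which every match is observed twice. All leverages equal $1/2-1/n$. The threshold of one half in \citet{CJN} is therefore sharp within two-way designs of uniform leverage, for every procedure. In this design the proof of Lemma~\ref{lem-lower} applies to any interval with inflation at most $1$, including the HC2 interval. It shows that the worst-case limiting noncoverage, over bounded heteroskedasticity, is at least $2\{1-\Phi(z/\sqrt2)\}$. This is $16.6\%$ at nominal level $5\%$.
\end{remark}

\subsection{Three-way designs: the whole HC3 factor is necessary}

In a ring design the hidden pattern of rank one has integer size, because $r$ counts edges on a path. A third factor can force one coordinate to be a rational multiple of another, which removes this restriction.

\begin{theorem}[Three-way lower bound]\label{thm-three}
Let $r=(a/b)^2$ for integers $a\ge b\ge1$. There are three-way designs with a binary treatment that satisfy Assumption~\ref{ass} with $\rho=r/(1+r)$ and have a hidden pattern of size $r$ with $AWA=0$. Parts (a) and (c) of Lemma~\ref{lem-lower} therefore apply to them, with $1+r=1/(1-\rho)$.
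\end{theorem}

\begin{proof}
Let $J\to\infty$. Consider $2J$ variables $(y,w)\in\R^J\times\R^J$ subject to
\begin{equation}\label{eq-system}
bJw_j-aJy_j+a\sum_ky_k=0\qquad(j=1,\dots,J).
\end{equation}
Equivalently, $w=\sqrt r\,(y-\bar y\mathbf 1)$, where $\bar y$ is the mean of $y$. Put $L=aJ$. After collecting terms, the positive coefficients of any one variable sum to at most $L$ across the equations. The same holds for the absolute values of its negative coefficients.

\textbf{The first two factors.} For each variable, form a separate cycle of $2L$ links whose vertices alternate between the two factors. Label the links alternately $+$ and $-$. One $+$ link consists of a single observation, called \emph{principal}. Every other link consists of $J^2$ parallel observations. A vector sums to zero at every vertex of this cycle exactly when all $+$ links have a common total and all $-$ links have the opposite total. Identify the common total with the value of the variable.

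\textbf{The third factor.} Its levels are $0,1,\dots,J$, and it is constant within links. If a variable has coefficient $c$ in equation $j$, assign to level $j$ exactly $|c|$ unused links of that variable's cycle, each labelled with the sign of $c$. There are enough links by the choice of $L$. Assign all remaining links to level $0$. The zero-sum condition at level $j\ge1$ is then equation $j$ of \eqref{eq-system}. The condition at level $0$ follows from the others, since the first factor already forces the grand total to vanish.

Thus each $v\in\V$ is described by a solution $(y,w)$ of \eqref{eq-system} and a vector $\zeta$ of deviations that sum to zero within each link. Its principal coordinates are $(y,w)$, and
\begin{equation}\label{eq-norm3}
\|v\|^2=\vartheta(\|y\|^2+\|w\|^2)+\|\zeta\|^2,\qquad \vartheta=1+\frac{2L-1}{J^2}\to1 .
\end{equation}

\textbf{Leverage.} Nonprincipal observations have $h_i\le1/J^2$. For the principal observations of $y_j$ and $w_j$, apply \eqref{eq-test} with $y=e_j-J^{-1}\mathbf 1$, $w=\sqrt r\,y$ and $\zeta=0$. As $r\ge1$, both satisfy
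\[
1-h_i\ge\frac{1-1/J}{\vartheta(1+r)}\to\frac1{1+r}.
\]

\textbf{Treatment.} Let $X$ be the indicator of the principal observations of $y_1,\dots,y_J$. Then $x'v=X'v=\sum_jy_j$ for all $v\in\V$. By \eqref{eq-norm3}, $x$ is the element of $\V$ with $y=\mathbf 1/\vartheta$, $w=0$ and $\zeta=0$. Hence $\tau^2=J/\vartheta$ and $\lambda_n\le1/J$. Since $n=O(J^4)$, Assumption~\ref{ass} holds.

\textbf{Hidden pattern.} Let $W$ equal $r$ on the principal observations of the $y_j$, $-1$ on those of the $w_j$, and $0$ elsewhere. For $v\in\V$,
\[
v'Wv=r\|y\|^2-r\|y-\bar y\mathbf 1\|^2=\frac rJ(x'v)^2 .
\]
So $MWM=(r/J)xx'$. This gives $MWx=(r/\vartheta)x$ and $AWA=0$.
\end{proof}

\begin{remark}[Uniform leverage]\label{rem-uniform}
The designs just constructed have unequal leverages. With general controls, the same conclusion holds under uniform leverage for every $\rho\ge1/2$. Put $r=\rho/(1-\rho)$ and split the sample into blocks of sizes $J=2k+1$ and $J'=\lfloor rJ\rfloor$. Place each block at equally spaced points of the circle, and let $X$ indicate the first block. Choose $D$ so that $\V$ is spanned by $X$ and the evaluations of $\cos(l\,\cdot)$ and $\sin(l\,\cdot)$, $1\le l\le k$, at all $n=J+J'$ points.

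Within each block these $2k$ functions sum to zero and are orthogonal, with squared norm half the block size. Hence $1-h_i=2k/n+X_i/J\to1-\rho$ uniformly in $i$. The matrix $W$ equal to $J'/J$ on the first block and $-1$ on the second is a hidden pattern of size $r$ with $AWA=0$.
\end{remark}

\subsection{Proof of the main theorem}\label{sec-proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
\textbf{Upper bounds.} By Lemma~\ref{lem-upper}, it suffices to find admissible $B$ with $\limsup\tr(B)/\tau^2\le t_q$. For $q=2$ use Theorem~\ref{thm-cyc}. For $q\ge3$ and $\rho\ge1/2$ use HC3 and \eqref{eq-hc3bounds}.

For $\rho<1/2$ and any $q$, use the estimator of \citet{CJN}. Let $M\circ M$ be the entrywise square of $M$. Its $i$th row has off-diagonal sum $M_{ii}-M_{ii}^2$. By Gershgorin's theorem its eigenvalues are at least $\min_iM_{ii}(2M_{ii}-1)$, which is eventually bounded away from zero. Put $a=(M\circ M)^{-1}(x_i^2)_i$ and $B=M\diag(a)M$. Then $B_{ii}=x_i^2$ and $\|B\|_F\le\|a\|=O(\lambda_n^{1/2}\tau^2)$.

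For $q=1$, let $x_G\in\V$ equal $x$ on the cell $G$ and zero elsewhere. Put $L=\lambda_n^{-1/2}$ and
\[
B=\sum_{|G|\le L}x_Gx_G'+\sum_{|G|>L}\ \sum_{i\in G}x_i^2g^{(i)}g^{(i)\prime}.
\]
Then $B_{ii}\ge x_i^2$. Since $h_i=1/|G|$ in cell $G$, we have $\tr B\le\tau^2/(1-1/L)$. The first sum has squared Frobenius norm $\sum_{|G|\le L}\|x_G\|^4\le L\lambda_n\tau^4=o(\tau^4)$. The second is bounded as in \eqref{eq-hc3bounds}.

\textbf{Lower bounds.} Lemma~\ref{lem-lower}(a) with $W=0$ gives $\kappa_q\ge1$; take for instance an intercept-only design with a balanced binary treatment. This settles every case with $t_q=1$.

For $q=2$ and $m=\lfloor1/(1-\rho)\rfloor\ge2$, we have $1-1/m\le\rho$. Theorem~\ref{thm-ring}(a) then gives $\kappa_2\ge f_\gamma(m)$.

For $q\ge3$ and $\rho\ge1/2$, Theorem~\ref{thm-three} gives $\kappa_q\ge f_\gamma(1+r)$ whenever $r\in[1,\rho/(1-\rho)]$ is the square of a rational number. The supremum of these $r$ is $\rho/(1-\rho)$, and $f_\gamma$ is continuous.
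\end{proof}

\begin{remark}[The size of the fixed effects]\label{rem-large}
The prior in Lemma~\ref{lem-lower} makes the fixed effects large. This is why the lower bounds do not conflict with \citet{Jochmans} or \citet{KSS}. Their estimators use the outcome in levels, and their consistency results restrict the size of $X\beta+D\theta$. For a procedure that depends on the data only through $\hbeta$ and $\hu$, the value of $\theta$ is irrelevant, so the lower bounds already apply at $\theta=0$.
\end{remark}

\section{Numerical Illustration}\label{sec-num}

A complete $3\times3$ panel shows how \eqref{eq-cyc} works. Each observation has leverage $5/9$, so its HC3 factor is $9/4$. The random cycle can be taken to be uniform over the four rectangles with a corner at that observation. Two independent rectangles share $1$, $2$ or $4$ cells with probabilities $1/4$, $1/2$ and $1/4$, and the mean overlap is $9/4$. For $\delta<3/4$ the estimator discards the pairs with overlap $4$. This lowers $\tr B^{(i)}$ to $5/3$, within the guaranteed bound of $2$.

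Table~\ref{tab} evaluates the formulas of Theorems~\ref{thm-main} and~\ref{thm-ring}(b).

\begin{table}[ht]\centering
\caption{Least variance inflation under homoskedasticity. The columns headed ``convex'' refer to Theorem~\ref{thm-ring}(b); for $\gamma=0$ they equal the HC3 factor. The one-way value is always $1$.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{No known variance ratio ($\gamma=0$)}&\multicolumn{3}{c}{Variance ratio at most $4$ ($\gamma=1/4$)}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$\rho$&two-way&three-way&convex&two-way&three-way&convex\\
\midrule
0.25&1&1&1.33&1&1&1.23\\
0.49&1&1&1.96&1&1&1.58\\
0.50&2&2&2&1.60&1.60&1.60\\
0.65&2&2.86&2.86&1.60&1.95&1.95\\
0.70&3&3.33&3.33&2&2.11&2.11\\
0.75&4&4&4&2.29&2.29&2.29\\
\bottomrule
\end{tabular}
\end{table}

The right half of the table shows that the jump at one half does not require extreme heteroskedasticity. Suppose the error standard deviations are known to differ by at most a factor of two. In the worst case at $\rho=1/2$, valid intervals must still be $26\%$ longer than the known-variance interval.

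\section{Discussion}\label{sec-disc}

The results can be read in terms of the cross-leverage variance $\mu$ of \citet{H26a}. A variance ratio of at most $1/\gamma$ guarantees $\mu\ge\gamma\omega^2$. The HC2 limit $(1-\rho)\omega^2+\rho\mu$ is therefore at least $(1-\rho+\gamma\rho)\omega^2$, and
\[
f_\gamma\Big(\frac1{1-\rho}\Big)=\frac1{1-\rho+\gamma\rho}
\]
is the multiplier that protects against the smallest possible $\mu$. It runs from HC2 at $\gamma=1$ to HC3 at $\gamma=0$. Theorem~\ref{thm-main} says when the data allow a better guarantee. Below leverage one half, they always do. At or above one half with three factors, they need not. With two factors, $\rho$ can be rounded down to the nearest of $0,1/2,2/3,3/4,\dots$, and no further.

These are worst-case statements about designs with a fixed treatment and independent errors. A particular design may need much less inflation, as in Remark~\ref{rem-bias}. For a two-way design, the ratio $\tr(B_{\mathrm{cyc}})/\tau^2$ can be computed before any outcomes are seen, and it gives the inflation of the cycle-pair estimator in that design. Its finite-sample coverage has not been studied here.

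Two questions remain. The logarithm in Assumption~\ref{ass}(ii) is used only for the two-way upper bound, and we do not know whether it can be removed. Also, the three-way lower bound covers expected length, whereas the two-way bound concerns length in probability. We have not determined the least expected length in two-way designs.

\appendix

\section{Proof of the Localization Bound}\label{app-loc}

\citet{SRS} proved that $\||P|\|=O(\log^2n)$ for graphs, and \citet{GNS} obtained the order $\log n$. We give a heat-kernel proof of the latter result and claim no novelty for it.

\begin{proof}[Proof of Lemma~\ref{lem-loc}]
Since $|M|\le I+|P|$ entrywise, it suffices to show that $\||P|\|\le2\log(n+1)$. The matrix $P$ is block diagonal over connected components. So assume that the graph is connected, in which case it has at most $n+1$ vertices. Let $\nabla$ be its signed edge--vertex incidence matrix, which has the same range as $D$, and put $\mathcal L=\nabla'\nabla$. As $|P|$ is symmetric and nonnegative, it suffices to bound $w'|P|w$ for unit vectors $w$ with positive entries.

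Define a probability vector on the vertices by $\pi_a=\frac12\sum_{i\ni a}w_i^2$, and let $\Pi=\diag(\pi)$. The matrix $H_t=\exp(-t\Pi^{-1}\mathcal L)\Pi^{-1}$ is symmetric and has positive entries for $t>0$. It satisfies $H_t\pi=\mathbf 1$ and $H_{2t}=H_t\Pi H_t$. With $G=\nabla\Pi^{-1/2}$ we have $\nabla H_t\nabla'=G\exp(-tG'G)G'$. Its integral over $t>0$ is the projection onto the range of $G$, namely $P$. Writing $k^a_t$ for column $a$ of $H_t$, we obtain
\[
P=2\sum_a\pi_a\int_0^\infty(\nabla k^a_t)(\nabla k^a_t)'\,dt,
\qquad
w'|P|w\le2\sum_a\pi_a\int_0^\infty\Big(\sum_iw_i|(\nabla k^a_t)_i|\Big)^2dt .
\]

For positive numbers $b$ and $c$, the inequality between the logarithmic and arithmetic means reads
\[
(b-c)^2\le\tfrac12(b+c)(b-c)(\log b-\log c).
\]
Apply it to the values of $k=k^a_t$ at the two ends of each edge, and use Cauchy--Schwarz. Since $\pi'k=1$ and $\Pi\,dk/dt=-\mathcal Lk$,
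\[
\Big(\sum_iw_i|(\nabla k)_i|\Big)^2\le(\pi'k)\,k'\mathcal L\log k=-\frac d{dt}\sum_v\pi_vk(v)\log k(v).
\]
The last sum tends to $\log(1/\pi_a)$ as $t\downarrow0$, and it is nonnegative by Jensen's inequality. Integrating over $t$ gives
\[
w'|P|w\le2\sum_a\pi_a\log(1/\pi_a)\le2\log(n+1).\qedhere
\]
\end{proof}

\end{document}
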